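# The Optimal Order of Stability of Sparse Markowitz Portfolios with Adaptive Expected Return Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markowitz models with an $\ell^1$ penalty are meant to give portfolios that are both sparse and stable. We determine how far any method can combine the two properties in the model with an adaptive expected return level. A deterministic rule that always meets the constraints with at most $k$ of $N$ assets, $k<N$, has a jump of $\ell^1$-size at least $2(1-k/N)$. We therefore allow a random seed, and ask for the largest exponent $p$ such that a perturbation of size $\delta$ causes a jump with probability $O(\delta^p)$. We consider samples of length $T$ with bounded second moments and a spread of sample means bounded away from zero, and rules that are always $\varepsilon$-optimal and hold at most $k<N$ assets. For small $\varepsilon$ and large $\varepsilon k$, the optimal exponent satisfies
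$$k-p\asymp\min\{T,\ \varepsilon^{-1}\log(\varepsilon k)\},$$
with constants independent of $N$, $T$, $k$ and $\varepsilon$. If $T<k<N$ and $\varepsilon$ is at most a small constant times $T^{-2}$, then $p=k-T$ exactly, and an explicit elastic net rule attains it. The main tool is a topological form of Maurey's sparsification lemma.

## 1. Introduction

Portfolio optimization in the sense of Markowitz [1] minimizes variance at a required level of expected return. Its solutions react strongly to small changes in the data [2], and may contain more assets than an investor wants to hold. Brodie et al. [3] proposed an $\ell^1$ penalty as a remedy for both defects. Lin, He and Lai [4] let the return level of that model move in an interval, which gives the Markowitz Portfolio with Adaptive Expected Return Level (MPAERL).

Let $R\in\mathbb R^{T\times N}$ be a sample of returns, and put $\hat\mu=\frac1TR^\top\mathbf 1$ and $\hat\Sigma=\frac1TR^\top R-\hat\mu\hat\mu^\top$. After the level $\rho=\hat\mu^\top w$ is eliminated, MPAERL reads
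$$
\begin{gathered}
V_R^*=\min_{w\in W_R}V_R(w),\qquad V_R(w)=w^\top\hat\Sigma w+\tau\|w\|_1,\\
W_R=\{w:\ \mathbf 1^\top w=1,\ \rho_1\le\hat\mu^\top w\le\rho_2\}.
\end{gathered}\tag{1}
$$

In [4], a Krasnoselskii-Mann Proximity Algorithm (KMPA) is shown to solve (1) for one fixed sample. It is then run in a moving window with $T=18$ and up to $100$ assets. In such use, the investor faces the whole map from samples to portfolios. This map should hold few assets, be nearly optimal, and not jump.

The first two requirements are compatible. Model (1) has a minimizer with at most $T+1$ holdings. For bounded variances and leverage, Maurey's argument [5] gives an $\varepsilon$-optimal portfolio with $O(1/\varepsilon)$ holdings. We ask how much stability can be added, by any penalty or algorithm. Our contributions are as follows. The precise assumptions are in Section 3.

1) We show that every deterministic rule that meets the constraints of (1) with fewer than $N$ holdings is discontinuous.

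2) For randomized $\varepsilon$-optimal rules with $k<N$ holdings on normalized samples, we find the optimal order of stability. It is exactly $k-T$ when $k>T$ and $\varepsilon$ is small in terms of $T$. It is $k-\Theta(\min\{T,\varepsilon^{-1}\log(\varepsilon k)\})$ when $\varepsilon$ is small and $\varepsilon k$ is large. The logarithm, which is absent from Maurey's lemma, is necessary.

3) For long windows with bounded returns, we prove the same law for the replacement of one observation. For rules that ignore the order of the observations, this is one step of the moving window.

4) We prove that a set squeezed between two nearby sublevel sets of a sparse convex quadratic problem on the simplex is highly connected. The bound does not depend on the dimension.

Section 2 reviews related works. Section 3 defines stability and states the main results. Sections 4 and 5 construct the rules for short and long windows, and Section 6 proves that their orders cannot be improved beyond the stated constants. Section 7 concludes. The appendix proves a deformation lemma.

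## 2. Related Works

Brodie et al. [3] study (1) with $\rho_1=\rho_2$, under the name of sparse and stable Markowitz portfolios. Ho et al. [6] use a weighted form of the elastic net [7],
$$
\min_w\ w^\top\hat\Sigma w-\hat\mu^\top w+\sum_i\tau_i|w_i|+\sum_i\lambda_iw_i^2 .
$$
Fixed positive ridge weights make the solution continuous in the data, but they do not bound the number of holdings. Recent work includes a global sensitivity analysis of Markowitz portfolios [8] and a model that combines an $\ell^0$ penalty with ellipsoidal uncertainty [9]. These papers concern particular models, whereas our impossibility results concern all rules.

Xu et al. [10] show that learning algorithms that discard duplicated features, such as the Lasso, are not uniformly stable. Kainen et al. [11] show that best approximation by networks with a fixed number of units is not continuous. Neither result measures how much stability is gained by allowing extra nonzero coefficients.

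Impagliazzo et al. [12] compare two runs of an algorithm that share a random seed, and we adopt this convention. Dixon et al. [13] and Chase et al. [14] use theorems of Sperner type to bound from below the number of outputs a learner must have. The proof of our Theorem 1 belongs to this family. Our sharp bounds need a fixed point argument on a slice of the simplex, together with a classical construction of polytopes with few vertices and large inradius [15, 16].

Freeman and Bruna [17] and Kuditipudi et al. [18] use sparsification to join nearly optimal neural networks by nearly optimal paths. Our Theorem 8 fills spheres of almost every dimension below the sparsity level. Lämmel and Shikhman [19] develop Morse theory under a sparsity constraint. We borrow the use of a uniform bound on Morse indices from Andreotti and Frankel [20], and the projection onto the skeleton of a grid from Federer and Fleming [21]. We know of no earlier result that determines the order of stability of sparse rules.

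## 3. Stability Model and Main Results

Throughout, $T\ge2$, $\tau>0$, $0<\rho_1<\rho_2\le1$ and $0<\varepsilon\le1$. We write $\Delta_n$ for the probability simplex in $\mathbb R^n$, $\|w\|_0$ for the number of nonzero entries of $w$, and $R_i$ for the $i$-th column of $R$. For $x\in\mathbb R^T$ let $\|x\|_T=\|x\|_2/\sqrt T$. The distance between samples is
$$d(R,R')=\max_i\|R_i-R_i'\|_T .$$

The first result does not assume any optimality.

**Theorem 1.** *Let $k<N$. Suppose that $f$ assigns to every sample with $W_R\neq\varnothing$ a portfolio $f(R)\in W_R$ with $\|f(R)\|_0\le k$. Then some sample has, in each of its neighborhoods, two samples $R,R'$ with $\|f(R)-f(R')\|_1\ge2(1-k/N)$.*

Jumps therefore cannot be removed, but a random seed can make them unlikely at each given sample. Fix $0<\kappa\le\rho_1/2$ and let
$$
\mathcal R=\Big\{R\in\mathbb R^{T\times N}:\ \max_i\|R_i\|_T\le1,\ \ \max_i\hat\mu_i-\min_i\hat\mu_i\ge\kappa\Big\}.
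$$
The second condition keeps (1) feasible with bounded leverage.

A *$(k,\varepsilon)$-rule* is a measurable map $f(R,\omega)$ of a sample $R\in\mathcal R$ and a random seed $\omega$ such that, for all $R$ and $\omega$,
$$
f(R,\omega)\in W_R,\qquad\|f(R,\omega)\|_0\le k,\qquad V_R(f(R,\omega))\le V_R^*+\varepsilon .
$$
Its jump probability is
$$
\pi_f(\delta,\eta)=\sup_{d(R,R')\le\delta}\mathbb P\big(\|f(R,\omega)-f(R',\omega)\|_1\ge\eta\big).
$$
The rule *has order $p$* if $\pi_f(\delta,\eta)=O(\delta^p)$ as $\delta\to0$ for every $\eta>0$. The implied constant may depend on everything except $\delta$. Let $p^*$ be the supremum of the orders of all $(k,\varepsilon)$-rules, and put
$$
k_\varepsilon=\varepsilon^{-1}\log(\varepsilon k),\qquad c_\tau=\frac1{8(1+\tau^{-1/2})^2}.
$$

**Theorem 2.**

*(i) If $T<k<N$, then some $(k,\varepsilon)$-rule has order $k-T$. If also $\varepsilon\le c_\tau/(4T^2)$, then $p^*=k-T$.*

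*(ii) There are $c,C,C_1>0$, depending only on $\tau$ and $\kappa$, such that for $\varepsilon\le c$, $C_1/\varepsilon\le k<N$ and every $T\ge2$,*
$$
k-\min\{T,Ck_\varepsilon\}\ \le\ p^*\ \le\ k-\min\{T,ck_\varepsilon\}.
$$

For example, take $T=18$, $N=100$ and small $\varepsilon$. The best order is $1$ with $19$ holdings and $7$ with $25$ holdings.

**Corollary 3.** *Fix $N,k,\varepsilon$ as in Theorem 2(ii) and a bound $\bar r\ge\sqrt k$. Restrict $\mathcal R$ to samples with entries in $[-\bar r,\bar r]$. Define $\pi'_f(T,\eta)$ like $\pi_f$, with the supremum over pairs of samples that differ in one row.*

*(i) Some $(k,\varepsilon)$-rule that depends only on $(\hat\mu,\hat\Sigma,\omega)$ satisfies $\pi'_f(T,\eta)=O(T^{-k+Ck_\varepsilon})$ as $T\to\infty$, for every $\eta>0$.*

*(ii) There are $\eta_0,c'>0$ such that, for all $T>2k$, every $(k,\varepsilon)$-rule satisfies $\pi'_f(T,\eta_0)\ge c'T^{-k+ck_\varepsilon}$.*

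If a rule ignores the order of the rows, then replacing a row is the same as advancing the window by one period. Corollary 3 then concerns one-period changes of the target portfolio.

We close this section with some elementary bounds. Put
$$B_0=1+4/\kappa,\qquad V_0=B_0^2+\tau B_0,\qquad B=4V_0/\tau .$$

**Lemma 4.** *Let $R,R'\in\mathcal R$.*

*(i) The entries of $\hat\mu$ and $\hat\Sigma$ lie in $[-1,1]$. They change by at most $d(R,R')$ and $2d(R,R')$, respectively, when $R$ is replaced by $R'$.*

*(ii) If $\mathbf 1^\top w=1$ and $I$ is a nonempty closed interval, then some $\tilde w$ satisfies $\mathbf 1^\top\tilde w=1$, $\hat\mu^\top\tilde w\in I$ and $\|\tilde w-w\|_1\le2\operatorname{dist}(\hat\mu^\top w,I)/\kappa$.*

*(iii) $W_R$ contains a point of $\ell^1$-norm at most $B_0$. Hence $V_R^*\le V_0$, and minimizers of (1) have $\ell^1$-norm at most $B/4$.*

*Proof.* Item (i) follows from the Cauchy–Schwarz inequality. For (ii), move weight between the assets with the largest and the smallest sample mean. For (iii), apply (ii) to a single asset. ∎

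## 4. Adaptive Ridge Rule for Short Windows

In this section we add a small random linear term and a ridge term to (1). The ridge weight depends on the sample, and shrinks when $k+1$ assets come close to a tie.

Let $a=\min\{\tau/2,\ \varepsilon/(3B^2)\}$, and let the seed $g$ be uniform on $[-a,a]^N$. For $\lambda\in[0,a]$ consider
$$
\min_{w\in W_R}J(w),\qquad J(w)=V_R(w)+g^\top w+\lambda\|w\|_2^2 .\tag{2}
$$

**Lemma 5.** *There is $Y=Y(\tau,\kappa)$ such that every minimizer $w$ of (2) satisfies $\|w\|_1\le B$, $V_R(w)\le V_R^*+\varepsilon$, and*
$$
g_i+\tau\operatorname{sign}(w_i)-\alpha-R_i^\top y=-2\lambda w_i\qquad\text{whenever }w_i\ne0,\tag{3}
$$
*for some $\alpha\in\mathbb R$ and $y\in\mathbb R^T$ with $|\alpha|+\sqrt T\|y\|_2\le Y$. If $\lambda=0$, some minimizer has at most $T+1$ holdings.*

*Proof.* Lemma 4(iii) gives
$$\tfrac\tau2\|w\|_1\le J(w)\le V_0+aB_0+aB_0^2\le2V_0 .$$
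Comparison with a minimizer of (1) then gives $V_R(w)\le V_R^*+2aB+aB^2\le V_R^*+\varepsilon$.

The constraints are polyhedral, so there are $\alpha,\gamma\in\mathbb R$ and a subgradient $s$ of $\|\cdot\|_1$ at $w$ with
$$
2\hat\Sigma w+\tau s+g+2\lambda w=\alpha\mathbf 1+\gamma\hat\mu .
$$
The entries on the left are bounded by $h_0=4B+2\tau$. Hence $|\gamma|\le2h_0/\kappa$ and $|\alpha|\le h_0+|\gamma|$. Put
$$y=\tfrac1T\big(\gamma\mathbf 1-2(Rw-(\hat\mu^\top w)\mathbf 1)\big).$$
Then $R^\top y=\gamma\hat\mu-2\hat\Sigma w$ and $\sqrt T\|y\|_2\le|\gamma|+2B$. This proves (3).

Let $\lambda=0$, and fix a closed orthant containing $w$. On its intersection with $\{w':Rw'=Rw,\ \mathbf 1^\top w'=1\}$, the function $J$ is affine and nonnegative. It attains its minimum at a vertex, which has at most $T+1$ nonzero entries. ∎

For $T<k<N$ define the *margin*
$$
G(R,g)=\min_{|S|=k+1}\ \min_{s\in\{\pm1\}^S}\ \min_{|\alpha|+\sqrt T\|y\|_2\le Y}\ \max_{i\in S}\big|g_i+\tau s_i-\alpha-R_i^\top y\big| .
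$$
It is $Y$-Lipschitz in $R$.

---
**Algorithm 1.** Adaptive ridge rule

**Input:** A sample $R\in\mathcal R$, and the seed $g$, which is drawn once and reused for all samples.

1. Set $\lambda=\min\{a,\ G(R,g)/(3B)\}$.
2. If $\lambda>0$, take the unique minimizer of (2). Otherwise take a measurably chosen minimizer with at most $T+1$ holdings.

**Output:** The chosen portfolio.

---

For $\lambda>0$, problem (2) has the form solved by KMPA [4]. The margin is a minimum of $2^{k+1}\binom N{k+1}$ convex programs, and we do not claim that it is cheap to compute.

**Proposition 6.** *For $T<k<N$, Algorithm 1 is a $(k,\varepsilon)$-rule of order $k-T$.*

*Proof.* The output is feasible, and it is $\varepsilon$-optimal by Lemma 5. Suppose that $G>0$ and the output has more than $k$ holdings. Then (3) gives $G\le2\lambda B\le2G/3$, a contradiction. If $G=0$, the output has at most $T+1\le k$ holdings.

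Let $d(R,R')\le\delta\le1$. Denote the two objectives by $J,J'$, the ridge weights by $\lambda,\lambda'$, and the outputs by $w,w'$. All implied constants below are independent of $R,R',g$ and $\delta$.

Since $|\lambda-\lambda'|\le Y\delta/(3B)$, we have $|J-J'|=O(\delta)$ on bounded sets. Lemma 4 gives $\tilde w\in W_{R'}$ and $\tilde w'\in W_R$ within $O(\delta)$ of $w$ and $w'$, respectively. By strong convexity,
$$
\lambda\|\tilde w'-w\|_2^2\le J(\tilde w')-J(w)\le J'(w')-J'(\tilde w)+O(\delta)\le O(\delta).
$$
Thus $\lambda\|w-w'\|_1^2=O(\delta)$. For small $\delta$, the event $\|w-w'\|_1\ge\eta$ therefore implies $G(R,g)=O(\delta/\eta^2)$.

If $G(R,g)\le t$, then for some $S$ and $s$ the vector $g_S$ lies within Euclidean distance $t\sqrt{k+1}$ of a fixed affine subspace of $\mathbb R^{k+1}$ of dimension $T+1$. This part of the cube $[-a,a]^S$ has volume at most
$$(2t\sqrt{k+1})^{k-T}(2a\sqrt{k+1})^{T+1}.$$
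A union bound over $S$ and $s$ gives $\mathbb P(G(R,g)\le t)=O(t^{k-T})$, uniformly in $R$. ∎

With $g=0$ and $\lambda=a$, the same estimate gives $\|w-w'\|_1=O(\sqrt\delta)$. Jumps thus disappear once all $N$ assets may be held.

## 5. Connectivity and the Rule for Long Windows

When $T\ge k$, the rank of the sample no longer limits the support to $k$ assets. We instead build the rule cell by cell on a grid of sample moments. This requires filling spheres of sparse, nearly optimal portfolios without leaving that class. We use the following deformation lemma, in which Hessians are taken along the simplex.

**Lemma 7.** *Let $\Phi$ be smooth near $\Delta_s$. Suppose that at every point of $\Delta_s$ its Hessian is negative definite on some subspace of dimension $p\ge1$. Let $X\subset\mathbb R^{p-1}$ be compact, $\gamma:X\to\Delta_s$ continuous, and $\zeta>0$. Then there is a continuous $\gamma':X\to\partial\Delta_s$ that equals $\gamma$ on $\gamma^{-1}(\partial\Delta_s)$ and satisfies $\Phi\circ\gamma'\le\Phi\circ\gamma+\zeta$.*

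*Proof.* See the appendix. ∎

A convex objective has no negative curvature. However, a small term of entropy type creates it in all but a few directions. For $0<\nu\le1$ and $L=\log(\nu k)\ge1$, define
$$
H(u)=\sum_i\varphi(u_i),\qquad\varphi(t)=\int_0^t\log\frac{x+\nu}{x+1/k}\,dx,\qquad\beta=\frac\nu{8L}.
$$
Then $0\le\varphi'\le L$, so $0\le H\le L$ on the simplex. Moreover,
$$
-\varphi''(t)=\frac{\nu-1/k}{(t+\nu)(t+1/k)}\ge\frac1{4(t+1/k)}\qquad(0\le t\le\nu).\tag{4}
$$

**Theorem 8.** *Let $F(u)=u^\top Qu+\psi(Au)$ on $\Delta_n$, where $Q\succeq0$ has diagonal entries at most $1$, $A\in\mathbb R^{d\times n}$, and $\psi:\mathbb R^d\to\mathbb R$ is convex. Let $F^*=\min_{\Delta_n}F$, and let $p$ be an integer with*
$$1\le p\le k-200(d+L)/\nu .$$
*Then for every $t\in[\nu/2,\nu]$ the set*
$$
K(t)=\{u\in\Delta_n:\ \|u\|_0\le k,\ F(u)+\beta H(u)<F^*+t\}
$$
*is nonempty, and every continuous map from a sphere of dimension $j\le p-2$ into $K(t)$ extends to a continuous map from the ball into $K(t)$.*

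Since $0\le\beta H\le\nu/8$, the set $K(t)$ lies between the $k$-sparse strict sublevel sets of $F$ at $F^*+t-\nu/8$ and $F^*+t$.

*Proof.* Write $\tilde F=F+\beta H$.

*Step 1: a sparse center.* Let $u^*$ minimize $F$. It is the mean of a random vertex of the polytope $\{u\in\Delta_n:Au=Au^*\}$, and each vertex has at most $d+1$ nonzero entries. Following Maurey [5], average $m=\lceil8/\nu\rceil$ independent copies. The average $z$ satisfies $Az=Au^*$ and $\mathbb E\,z^\top Qz\le u^{*\top}Qu^*+1/m$. We can therefore fix $z$ with
$$F(z)\le F^*+\nu/8,\qquad\|z\|_0\le(d+1)m\le k .$$
In particular $z\in K(t)$.

*Step 2: a filling with $2k$ entries.* For $\theta\in[0,1]$, the bounds on $\varphi'$ give
$$H((1-\theta)u+\theta z)\le H(u)+\theta L\le(1-\theta)H(u)+2\theta L .$$
By convexity of $F$,
$$
\tilde F((1-\theta)u+\theta z)\le(1-\theta)\tilde F(u)+\theta(F^*+3\nu/8).
$$
Join the given sphere to $z$ by segments. This extends it to a map $\gamma$ of the ball of dimension $j+1\le p-1$. The values of $\gamma$ have at most $2k$ nonzero entries, and $\max\tilde F\circ\gamma<F^*+t$.

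*Step 3: negative curvature on large faces.* Let $u$ lie in the face with index set $S$, where $k<|S|\le2k$. Put $S'=\{i\in S:u_i\le\nu\}$, so that $|S'|\ge|S|-1/\nu$. Let $D=\operatorname{diag}(u_i+1/k)_{i\in S'}$.

The matrix $D^{1/2}Q_{S'S'}D^{1/2}$ has trace at most $3$. Hence at most $24/\beta$ of its eigenvalues are at least $\beta/8$. Let $x\ne0$ lie in the span of the other eigenvectors, and put $v=D^{1/2}x$. By (4),
$$
2v^\top Qv<\frac\beta4\sum_{i\in S'}\frac{v_i^2}{u_i+1/k}\le-\beta\sum_{i\in S'}\varphi''(u_i)v_i^2 .
$$
After imposing $\mathbf 1^\top v=0$ and $Av=0$, we retain a subspace of dimension at least
$$
k-(1+192L)/\nu-d\ge p .
$$
Replace $\psi$ by a smooth function that is uniformly close to it on $A\Delta_n$. The resulting approximation of $\tilde F$ has a negative definite Hessian on this subspace, so Lemma 7 applies on the face.

*Step 4: return to $k$ entries.* For $s=\min\{2k,n\},\dots,k+1$ in turn, apply Lemma 7 on each face with $s$ vertices, taking for $X$ the preimage of that face. The modifications agree where the faces meet, because boundary values are unchanged. They therefore give a continuous map with at most $s-1$ nonzero entries and the same values on the sphere.

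There are finitely many rounds, and each raises $\tilde F\circ\gamma$ by an arbitrarily small amount. The final map takes values in $K(t)$. ∎

**Proposition 9.** *There are $C,C_1$, depending only on $\tau$ and $\kappa$, with the following property. For $C_1/\varepsilon\le k<N$, some $(k,\varepsilon)$-rule has order $p\ge k-Ck_\varepsilon\ge1$. The rule is a function of $(\hat\mu,\hat\Sigma,\omega)$ that does not depend on $T$. Its jump probability is $O(\delta^p)$, uniformly in $T$, whenever the moments of the two samples differ entrywise by at most $\delta$.*

*Proof.* *Step 1: reduction to a simplex.* For $u=(u^+,u^-,u_0)\in\Delta_{2N+1}$ put $w=B(u^+-u^-)$. Then $\|w\|_0\le\|u\|_0$ and $\|w\|_1\le B(1-u_0)$.

Let $\Theta$ be the compact convex set of pairs $\theta=(\mu,\Sigma)$ with $|\mu_i|\le1$, $\Sigma\succeq0$ and $\Sigma_{ii}\le1$. We regard it as a subset of $\mathbb R^q$, where $q=N+N(N+1)/2$. For a closed interval $I\subset(\rho_1,\rho_2)$ and $M>0$, define $F_\theta$ by
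$$
B^2F_\theta(u)=w^\top\Sigma w+\tau B(1-u_0)+M|\mathbf 1^\top w-1|+M\operatorname{dist}(\mu^\top w,I).
$$
This has the form required in Theorem 8, with $d=3$. Set $\nu=\varepsilon/(4B^2)$.

By Lemma 4, we can choose $I$ so close to $[\rho_1,\rho_2]$ that $B^2F_\theta^*\le V_R^*+\varepsilon/4$ whenever $\theta$ comes from a sample $R\in\mathcal R$. Suppose that $F_\theta(u)\le F_\theta^*+\nu$ for such a $\theta$. Then $V_R(w)\le V_R^*+\varepsilon/2$, and both constraint violations are at most $(V_0+1)/M$. For large $M$, chosen independently of $R$ and $T$, we have $\mathbf 1^\top w\ge1/2$, and the portfolio $w/(\mathbf 1^\top w)$ is feasible and $\varepsilon$-optimal. It is a Lipschitz function of such $u$.

It remains to select $u$ stably, with $\|u\|_0\le k$ and $F_\theta(u)\le F_\theta^*+\nu$. Let
$$p=\lfloor k-200(3+\log(\nu k))/\nu\rfloor .$$
For suitable $C$ and $C_1$ we have $\log(\nu k)\ge1$ and $p\ge k-Ck_\varepsilon\ge1$.

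*Step 2: a selection on a skeleton.* Define $F_x$ for all $x\in\mathbb R^q$ by projecting $x$ onto $\Theta$, and let $K_x(t)$ be the set in Theorem 8. Choose $h>0$ so that $F_x-F_x^*$ changes uniformly by at most $\nu/(4k)$ when $x$ moves by at most $2h$ in the sup norm. Cover $\Theta+[0,h]^q$ by finitely many cubes of the grid of mesh $h$.

Put $t_j=\nu/2+j\nu/(4k)$. We construct a continuous map $\Gamma$ on the cells of dimension at most $p-1$, such that a $j$-cell with center $x$ is mapped into $K_x(t_j)$. At a vertex $x$, choose any point of $K_x(t_0)$. For a $j$-cell with center $x$, the induction hypothesis and the choice of $h$ show that its boundary is already mapped into $K_x(t_j)$. Theorem 8 extends the map over the cell. The resulting map is uniformly continuous.

*Step 3: projection onto the skeleton.* Rescale so that $h=1$. For $x\in\mathbb R^q$ write $x_i=\lfloor x_i\rfloor+\frac12+y_i$, and let $m(x)$ be the $p$-th smallest of the numbers $|y_i|$. If $m(x)>0$, put
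$$
\Pi(x)_i=\lfloor x_i\rfloor+\tfrac12+\max\Big\{-\tfrac12,\ \min\Big\{\tfrac12,\ \frac{y_i}{2m(x)}\Big\}\Big\}.
$$
If $m(x)=0$, put $\Pi(x)_i=\lfloor x_i\rfloor$. At most $p-1$ coordinates of $\Pi(x)$ are not integers. Hence $\Pi(x)$ lies on the skeleton, in the same cube as $x$.

The function $m$ is $1$-Lipschitz in the sup norm. The displayed formula is continuous across integer values of $x_i$, and its slopes in $x_i$ and in $m$ are at most $1/(2m)$. Therefore
$$
\|\Pi(x)-\Pi(x')\|_\infty\le2\|x-x'\|_\infty/m(x)\qquad\text{if }\|x-x'\|_\infty\le m(x)/2 .\tag{5}
$$

Let $\omega$ be uniform on $[0,1]^q$, and select $u=\Gamma(\Pi(\theta+\omega))$. The center of the relevant cell is within two mesh lengths of $\theta$, so $u\in K_\theta(\nu)$. By (5) and the uniform continuity of $\Gamma$, a jump of size $\eta$ requires $m(\theta+\omega)=O(\delta)$. The fractional parts of the coordinates of $\theta+\omega$ are independent and uniform, so
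$$\mathbb P\big(m(\theta+\omega)\le t\big)\le\binom qp(2t)^p .$$
This gives the bound $O(\delta^p)$. ∎

## 6. Optimality Analysis

In this section we prove the impossibility results. Each rests on a low-dimensional family of samples within which every sparse rule must jump. We begin with a consequence of Brouwer's fixed point theorem.

**Lemma 10.** *Let $X\in\mathbb R^{r\times n}$, where $r=0$ is allowed, and let $P=\{u\in\Delta_n:Xu=0\}$. Let $\mathcal B\subset\mathbb R^r$ be a closed ball centered at $0$. Let $\sigma:\mathcal B\to\Delta_n$ be continuous, with positive coordinates and $X\sigma(y)=y$. Suppose that each vertex $u$ of a triangulation of $P$ has a label $\ell(u)\in\Delta_n$ such that $X\ell(u)\in\mathcal B$, and $\ell_i(u)=0$ whenever $u_i=0$. Then the labels of some simplex have a convex combination in $\sigma(\mathcal B)$.*

*Proof.* Extend $\ell$ affinely over each simplex. Both properties of the labels persist. The field $\Psi(u)=\sigma(X\ell(u))-\ell(u)$ satisfies $X\Psi=0$ and $\mathbf 1^\top\Psi=0$, and $\Psi_i(u)>0$ whenever $u_i=0$. By compactness, $u\mapsto u+t\Psi(u)$ maps $P$ into itself for small $t>0$. At a fixed point, $\Psi$ vanishes. ∎

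***Proof of Theorem 1.*** For $u\in\Delta_N$ put $b_i=\min\{1,Nu_i\}$, and let asset $i$ have the constant return $\rho_1b_i$. This sample $R(u)$ is feasible, because some $b_i$ equals $1$. The portfolio $w=f(R(u))$ satisfies $\sum_ib_i(w_i)_+\ge1$. Let $\ell(u)\in\Delta_N$ be proportional to $(b_i(w_i)_+)_i$.

Apply Lemma 10 with $r=0$ and $\sigma=\mathbf 1/N$. In the resulting simplex take any vertex, and let $w$ be its portfolio and $S$ the support of $w$. Another vertex, with portfolio $w'$, has a label with mass at least $1-k/N$ outside $S$. Both portfolios sum to one, so
$$
\|w'-w\|_1=2\sum_i(w_i'-w_i)_+\ge2\sum_{i\notin S}(w_i')_+\ge2(1-k/N).
$$
Let the mesh tend to zero and use the compactness of $\Delta_N$. ∎

The next result shows that each dimension of risk that must be hedged costs one order of stability.

**Proposition 11.** *Let $k<N$ and $1\le r\le T-1$. Suppose that $x_1,\dots,x_k\in\mathbb R^r$ have norm at most $1/2$, and that their convex hull contains the ball of radius $\varrho$ about $0$. If $\varepsilon\le c_\tau\varrho^2$, then there is $c'>0$ such that every $(k,\varepsilon)$-rule satisfies*
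$$
\pi_f\big(\delta,\varrho/(2k)\big)\ge c'\delta^{\,k-1-r}\qquad(0<\delta\le1).
$$

*Proof.* Let $X$ have columns $x_i$, let $P=\{u\in\Delta_k:Xu=0\}$, and let $\mathcal B$ be the ball of radius $\varrho/2$. Note that $\varrho\le1/2$.

*Step 1: a section.* For $\|y\|_2\le\varrho$, let $\sigma_0(y)$ be the point of least Euclidean norm in $\{u\in\Delta_k:Xu=y\}$. It is continuous, because the slices of a polytope vary continuously [22]. With $t=\varrho/2$ and $\bar u=\mathbf 1/k$, put
$$
\sigma(y)=t\bar u+(1-t)\,\sigma_0\Big(\frac{y-tX\bar u}{1-t}\Big),\qquad y\in\mathcal B .
$$
The argument of $\sigma_0$ has norm at most $\varrho$. We have $X\sigma(y)=y$ and $\sigma_i(y)\ge\varrho/(2k)$. The polytope $P$ has dimension $p=k-1-r$.

*Step 2: the samples.* Let $E$ be a linear isometry from $\mathbb R^r$ into the mean-zero vectors of $(\mathbb R^T,\|\cdot\|_T)$. Put $\Lambda=(4\tau+2)k/\varepsilon$. For $u\in P$ let
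$$b_i=\min\{1,\Lambda u_i\},\qquad z_i=(1-b_i)\mathbf 1 .$$
Until the last step we use only the following properties:
$$
z_i\in[0,1]^T\text{ has mean }1-b_i,\qquad b_i=0\text{ if }u_i=0,\qquad b_i=1\text{ if }u_i\ge1/\Lambda .\tag{6}
$$
Number the assets $0,\dots,N-1$, and define $R(u)$ by
$$
R_0=0,\qquad R_i=Ex_i+\frac{\rho_1}2\mathbf 1-\frac{\rho_1}4z_i\quad(1\le i\le k),\qquad R_i=\frac{\rho_1}4\mathbf 1\quad(i>k).
$$
Some $b_i$ equals $1$, so $R(u)\in\mathcal R$. From now on, sums without a stated range run over $1\le i\le k$.

Given $\mathbf 1^\top w=1$, the constraint $\hat\mu^\top w\ge\rho_1$ is equivalent to
$$
\sum b_iw_i-w_0\ge3 .\tag{7}
$$
By the Cauchy–Schwarz inequality and (6),
$$
\Big\|\sum w_iz_i\Big\|_T^2\le\Big(\sum|w_i|\Big)\Big(\sum(1-b_i)|w_i|\Big).\tag{8}
$$

Let $\iota=\sum(1-b_i)u_i\le k/\Lambda$ and $s=4/(2-\iota)\le4$. The portfolio with $w_i=su_i$ for $1\le i\le k$ and $w_0=1-s$ satisfies (7) with equality. Its $\ell^1$-norm is at most $3+4\iota$, and by (8) its variance is at most $\iota$. Hence $V^*_{R(u)}\le3\tau+\varepsilon$.

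*Step 3: nearly optimal portfolios.* Let $w$ be feasible and $\varepsilon$-optimal for $R(u)$, and put $e=\|w\|_1-3$. Then $e\ge0$ by (7), and
$$\tau e+w^\top\hat\Sigma w\le2\varepsilon .$$
In particular $e\le2\varepsilon/\tau\le1$. Put $v_i=b_i(w_i)_+$ for $1\le i\le k$, and $\bar v=\sum v_i$. Subtracting (7) from the definition of $e$ gives
$$
\sum|w_i-v_i|+\sum_{i>k}|w_i|\le e,\qquad\sum(1-b_i)|w_i|\le e .\tag{9}
$$
Thus $|w_0+\bar v-1|\le e$, while $\bar v-w_0\ge3$ by (7). It follows that $\bar v\ge1$ and $w_0<0$.

By (8), (9) and $\|w\|_1\le4$,
$$
\|Xv\|_2\le\sqrt{w^\top\hat\Sigma w}+\frac{\sqrt e}2+\frac e2\le\sqrt{2\varepsilon}\,(1+\tau^{-1/2})\le\frac\varrho2 .
$$
Hence $\ell(u)=v/\bar v$ is an admissible label in Lemma 10.

*Step 4: counting.* Triangulate $P$ with mesh at most $\delta/\Lambda$ in the sup norm and with $O(\delta^{-p})$ vertices and edges, for example by edgewise subdivision [23]. The samples at the ends of an edge are within distance $\delta$.

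Fix the seed, and take the simplex given by Lemma 10. Let $w$ be the output of the rule at one of its vertices. It holds asset $0$ and has at most $k$ holdings, so $w_i=0$ for some $i\in\{1,\dots,k\}$. At another vertex the $i$-th coordinate of the label is at least $\varrho/(2k)$. Since $\bar v\ge1$, the output there has $w_i'\ge\varrho/(2k)$.

Thus, for every seed, some edge carries a jump of size at least $\varrho/(2k)$. The jump probabilities of the edges sum to at least one, so one of them is at least $c'\delta^p$. ∎

The bound tolerates occasional failures. Suppose that at each sample the rule may violate feasibility, sparsity or accuracy with probability at most $\zeta$. Counting vertices as well as edges gives $\pi_f+\zeta\ge c'\delta^p$, after decreasing $c'$.

***Proof of Theorem 2.*** For (i), Proposition 6 gives order $k-T$. For the converse take $r=T-1$ and the $T$ vertices of a centered regular simplex of circumradius $1/2$, repeated to obtain $k$ vectors. The inradius is $1/(2(T-1))$, so Proposition 11 gives $p^*\le k-T$.

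Consider (ii). If $T\le Ck_\varepsilon$, then $T<k$, and Proposition 6 gives the left inequality. Otherwise Proposition 9 gives it.

For the right inequality we may assume $\varepsilon\le c_\tau/16$ and $\varepsilon k\ge5$. Put
$$
n=\lfloor c_\tau/(16\varepsilon)\rfloor,\qquad m=\lfloor\log_5(k/n)\rfloor .
$$
Then $nm\ge ck_\varepsilon$ with $c=c_\tau/(64\log5)$.

The unit sphere of $\mathbb R^m$ has a $\frac12$-net of at most $5^m$ points, whose convex hull contains the ball of radius $\frac12$. Scale the net by $\frac12$, and place one copy in each of $n$ orthogonal copies of $\mathbb R^m$. This gives at most $k$ vectors. Their convex hull contains every $(y_1,\dots,y_n)$ with $\sum_j\|y_j\|_2\le\frac14$, and hence the ball of radius $\varrho=1/(4\sqrt n)$.

Project onto $r=\min\{nm,T-1\}$ coordinates, and repeat vectors to obtain exactly $k$. Since $\varepsilon\le c_\tau\varrho^2$, Proposition 11 gives
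$$p^*\le k-1-r\le k-\min\{T,ck_\varepsilon\}.\qquad∎$$

***Proof of Corollary 3.*** Replacing one row changes each moment by at most $6\bar r^2/T$. Item (i) therefore follows from Proposition 9.

For (ii), use the vectors just constructed, with $r=nm\le k<T/2$. Let the $j$-th column of $E$ be $(\sqrt2\cos(2\pi jt/T))_{t=1}^T$. The entries of $R(u)$ are then bounded by $\sqrt{k/2}+1/2\le\bar r$. Put
$$b_i=\lfloor T\min\{1,\Lambda u_i\}\rfloor/T,$$
and let $z_i$ be the indicator of the first $(1-b_i)T$ rows. Then (6) holds.

Use a triangulation of mesh at most $1/(\Lambda T)$, which has $O(T^{k-1-r})$ edges. The samples at the ends of an edge differ in at most $k$ entries, so they are joined by at most $k$ replacements of one row. Since $\Lambda\ge2k$, some $b_i$ equals $1$ at both ends, and the intermediate samples stay in $\mathcal R$.

For every seed, one of these $O(T^{k-1-r})$ replacements causes a jump of size at least $\eta_0=\varrho/(2k^2)$. The counting argument of Step 4 finishes the proof. ∎

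## 7. Conclusion

We determine the trade-off between sparsity and stability for the Markowitz model with an adaptive expected return level. No feasible deterministic rule with fewer than $N$ holdings is continuous. For randomized rules on normalized samples, in the ranges of Theorem 2, accuracy uses up $\Theta(\min\{T,\varepsilon^{-1}\log(\varepsilon k)\})$ of the $k$ holdings, and the remainder is the order of stability. For $T<k$ and sufficiently high accuracy, the order is exactly $k-T$.

These results identify exponents. The constants in the probability bounds may grow quickly with $N$ and $k$, and the rule of Section 5 is an existence result rather than a practical algorithm. The trading interpretation of Corollary 3 does not cover strategies that remember their holdings and spread a trade over several periods. It remains open whether the optimal orders can be attained in time polynomial in $N$, $T$ and $k$.

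## 8. Appendix: Proof of Lemma 7

We recall two facts of Morse theory for a smooth function on an open subset of a Euclidean space [24].

* After adding almost any linear function, all critical points are nondegenerate.
* In that case, a negative gradient trajectory that stays in a compact set converges to a critical point. The points whose trajectories converge to a critical point with $j$ negative Hessian eigenvalues form an immersed submanifold of codimension $j$.

On the relative interior of $\Delta_s$ put
$$
\Phi_1(u)=\Phi(u)+\xi\sum_i\sqrt{u_i}+l^\top u .
$$
Choose $\xi>0$ and $l$ so that $|\Phi_1-\Phi|\le\zeta/4$ and all critical points are nondegenerate. The added terms are concave, so each critical point has at least $p$ negative Hessian eigenvalues.

Let $m(u)=\min_iu_i$. Suppose that $u_i=m(u)$. Some coordinate of $u$ is at least $1/s$, so the $i$-th coordinate of the gradient of $\Phi_1$ along the simplex is at least
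$$
\frac\xi{2s}\big(m(u)^{-1/2}-\sqrt s\big)-O(1).
$$
We can therefore choose $a\in(0,1/(2s))$ such that $m$ decreases at rate at least one along the negative gradient flow whenever $0<m\le2a$. We also take $a$ so small that the map
$$
N_0(u)=\frac{u-m(u)\mathbf 1}{1-s\,m(u)}
$$
changes $\Phi$ by at most $\zeta/4$ on $\{m\le a\}$. This is possible because $N_0$ moves such points by at most $2sa$ in $\ell^1$. The map $N_0$ takes values in $\partial\Delta_s$ and fixes $\partial\Delta_s$.

Let $Z$ be the set of points whose trajectories never reach $\{m\le a\}$. These trajectories stay in $\{m>2a\}$, so each converges to one of finitely many critical points. Hence $Z\subset\{m>2a\}$, and $Z$ is covered by finitely many immersed manifolds of dimension at most $s-1-p$.

For $u\notin Z$, let $N_1(u)$ be the first point of its trajectory in $\{m\le a\}$, with $N_1(u)=u$ if $m(u)\le a$. Trajectories cross the level $m=a$ at rate at least one, so $N_1$ is continuous on $\Delta_s\setminus Z$. It does not increase $\Phi_1$, and so it increases $\Phi$ by at most $\zeta/2$.

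It remains to move $\gamma$ off $Z$. Approximate $\gamma$ uniformly on $X$ by a smooth map $\gamma_1$ from $\mathbb R^{p-1}$ into the affine hull of $\Delta_s$. The set $Z-\gamma_1(X)$ is covered by smooth images of manifolds of dimension at most
$$(s-1-p)+(p-1)<s-1 .$$
It is therefore null in the direction space of the simplex. Choose a small vector $v$ in that space outside this set. Then $\gamma_1+v$ avoids $Z$ on $X$.

Let $\chi:[0,1]\to[0,1]$ be continuous, with $\chi=0$ on $[0,a]$ and $\chi=1$ on $[3a/2,1]$. Put
$$
\gamma_2=\gamma+\chi(m\circ\gamma)\,(\gamma_1+v-\gamma).
$$
Take $\|\gamma_1+v-\gamma\|_\infty<a/2$, and so small that $\Phi\circ\gamma_2\le\Phi\circ\gamma+\zeta/4$. Then $\gamma_2$ takes values in $\Delta_s$ and equals $\gamma$ on $\gamma^{-1}(\partial\Delta_s)$. Where $\chi=1$, it avoids $Z$ by the choice of $v$. Elsewhere $m\circ\gamma_2<2a$, so it avoids $Z$ there too.

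The map $\gamma'=N_0\circ N_1\circ\gamma_2$ has the required properties. ∎
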